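# Postponing Updates Makes Off-Policy Temporal-Difference Learning Minimax Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

This article shows that remembering one transition per state can reduce the sample complexity of temporal-difference learning by a factor of the horizon. We study the *just-in-time* updates of van Seijen et al. (2011), which apply a transition only when its state is revisited. Along a single trajectory of an unknown stationary behavior policy, they evaluate any target policy to accuracy $\varepsilon$ in $\tilde O(H^3/(\mu_{\min}\varepsilon^2)+\tau)$ steps. Here $H$ is the effective horizon, $\mu_{\min}$ the smallest state-action frequency and $\tau$ the largest hitting time. Up to logarithms, no method does better, whatever its space and computation. Regular updates do not attain this rate, even when the behavior chain mixes in constant time. They lose a factor $H$ under every non-increasing learning rate shared by all state-action pairs, and a factor of nearly $\sqrt H$ when each pair has its own count-based rate. The same factors separate just-in-time Q-learning from regular Q-learning with optimistic initialization.

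**Keywords:** reinforcement learning, off-policy evaluation, last-visit model, sample complexity, Markovian sampling

## 1. Introduction

A *reinforcement learning* agent must estimate long-term values from the transitions that it happens to experience. *Model-based* methods keep all this experience in an estimated model, whose size can be quadratic in the number of states. *Model-free* methods, such as *temporal-difference* (TD) learning (Sutton, 1988) and Q-learning (Watkins and Dayan, 1992), use each transition once and keep only a table of values.

Van Seijen et al. (2011) asked how much of the sample efficiency of the first approach can be had in the space of the second. Their methods use a *last-visit model*, which retains only the most recent transitions. The simplest, *just-in-time* (JIT) Q-learning, holds a transition until its state is visited again. They showed that its update targets have received at least as many updates as those of Q-learning, and they measured modest gains on mazes. They proved convergence in the limit and left finite-sample guarantees open.

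Finite-sample theory has since advanced considerably. When every state-action pair can be sampled on demand, about $H^3/\varepsilon^2$ samples per pair are necessary and sufficient (Azar et al., 2013). In that setting TD learning attains this rate for $\varepsilon\le1$, while Q-learning needs $H^4/\varepsilon^2$ because of its maximization (Li et al., 2024). Recent work attains the optimal rate at all accuracies in near-linear space (arXiv:2612.20059). Imitating such sampling along a trajectory, however, costs a cover time per sweep.

For a single trajectory, the sharpest bound that we know for a linear-space method is that of variance-reduced Q-learning (Li et al., 2022):

$$\tilde O\!\left(\frac{H^3}{\mu_{\min}\min(1,\varepsilon^2)}+\frac{H\,t_{\rm mix}}{\mu_{\min}}\right).$$

It is also known that Markovian sampling gives methods with constant learning rate $\alpha$ a bias of order $\alpha$ (Huo et al., 2023; Zhang and Xie, 2024). On a fixed task with small $\alpha$, this bias is dominated by the noise, which has order $\sqrt\alpha$.

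In this article, we show that off-policy, and at long horizons, the bias can determine the sample complexity. We also show that JIT updates remove it and are minimax optimal. Table 1 summarizes the bounds. Since $\tau=O(t_{\rm mix}/\mu_{\min})$, the JIT bound improves both terms above for policy evaluation. For example, when the behavior is a lazy random walk on a path of $N$ states, the second term drops from $HN^3$ to $N^2$.

| Method | Steps for accuracy $\varepsilon$ | At $\varepsilon=H/24$, $\tau=O(1/\mu_{\min})$ |
|---|---|---|
| Any method | $\Omega\big(H^3/(\mu_{\min}\varepsilon^2)+\tau\big)$ | $\Omega(H/\mu_{\min})$ |
| JIT updates | $\tilde O\big(H^3/(\mu_{\min}\varepsilon^2)+\tau\big)$ | $\tilde O(H/\mu_{\min})$ |
| Regular updates, shared rate | $\Omega\big(H^3/(\mu_{\min}\varepsilon)\big)$ | $\tilde\Theta(H^2/\mu_{\min})$ |
| Regular updates, per-pair rates | – | $\tilde\Omega(H^{3/2}/\mu_{\min})$ |

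*Table 1: Worst-case sample complexity of off-policy evaluation.*

Section 2 defines the problem. Section 3 shows that the transitions leaving a last-visit model behave like fresh samples when time is read backwards. Section 4 uses this to analyze JIT evaluation and control, and Section 5 treats regular updates. Sections 6 to 8 discuss the results, list open questions and conclude. The longer proofs are in the appendices.

## 2. Background

Consider a finite Markov decision process with state-action pairs $x=(s,a)$, transition probabilities $P(s'|x)$, rewards $r(x)\in[0,1]$ and discount factor $\gamma<1$. The available actions may depend on the state. Let $H=1/(1-\gamma)$. We write $Q^\pi$ and $V^\pi$ for the values of a target policy $\pi$, and $Q^*$ and $V^*$ for the optimal values.

The agent follows a stationary *behavior policy* $b$, which the learning method need not know. We assume that $b(a|s)>0$ for all pairs and that the induced state chain is irreducible. Let $\mu(s)$ be its stationary distribution, $\mu(s,a)=\mu(s)b(a|s)$, and $\mu_{\min}=\min_x\mu(x)$. Let $h(s,s')$ be the expected time to reach $s'$ from $s$, with $h(s,s)=0$. We write $\tau$ for the largest of the hitting times $h(s,s')$ and return times $1/\mu(s)$.

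At timestep $t$ the agent observes the *sample* $e_t=(x_t,s_{t+1})$ and its reward. *Applying* a sample $(x,s')$ means performing the update

$$Q(x)\leftarrow(1-\alpha)Q(x)+\alpha\Big[r(x)+\gamma\sum_{a'}\pi(a'|s')Q(s',a')\Big].\tag{1}$$

Q-learning replaces the sum by $\max_{a'}Q(s',a')$. Timestep $t$ turns $Q_t$ into $Q_{t+1}$. All entries of $Q_0$, and hence of $Q_t$, lie in $[0,H]$. The *regular* method applies $e_t$ at timestep $t$. The JIT method is shown in Algorithm 1.

**Algorithm 1** JIT learning (van Seijen et al., 2011)

```
for t = 0, 1, 2, ...
    if a sample is stored for s_t, apply it
    draw a_t from b(.|s_t); observe the reward and s_{t+1}
    store this sample for s_t, replacing the old one
```

**Definition 1** *A method is $\varepsilon$-accurate at time $T$ if $E\|Q_T-Q^\pi\|_\infty\le\varepsilon$ from every initial state. For Q-learning, $Q^*$ replaces $Q^\pi$.*

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

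## 3. The Last-Visit Model in Reverse Time

The effect of a sample on the final table depends on all later updates. With regular updates, the sample also influences which updates come later, because it determines where the agent goes. This section shows that JIT updates break that dependence.

### 3.1 Released Samples

For the analysis, let the trajectory be stationary and indexed by all integers. Let $t^-$ and $t^+$ be the times of the previous and next visits to $s_t$. We call $\tilde e_t=e_{t^-}$ the sample *released* at time $t$, and denote its pair by $\tilde x_t$. Algorithm 1 applies $\tilde e_t$ whenever $t^-\ge0$.

Let $F_t$ consist of the last sample before time $t$ from each state other than $s_t$, and define

$$\mathcal G_t=\sigma(s_t,F_t,e_t,e_{t+1},\dots).$$

Since $F_t\cup\{e_t\}=F_{t+1}\cup\{\tilde e_{t+1}\}$, the field $\mathcal G_t$ contains $\mathcal G_{t+1}$ and determines all samples released after time $t$.

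**Lemma 2** *Given $\mathcal G_t$, the sample $\tilde e_t$ equals $(s_t,a,s')$ with probability $b(a|s_t)P(s'|s_t,a)$.*

The proof is the tree-chain argument behind the Markov chain tree theorem (Anantharam and Tsoucas, 1989). See Kaiser et al. (2024) for related results on last exits. The statement resembles Burke's (1956) theorem that past departures from a stationary queue are independent of its present contents.

**Proof** A *tree with root $s$* assigns one possible sample to each other state, so that following the samples always leads to $s$. Give a sample the weight $p(s,a,s')=b(a|s)P(s'|s,a)$, and give a tree the product $p(F)$ of its weights.

Define a Markov chain on trees as follows. Draw a sample $e$ at the root of $F$ with probability $p(e)$ and add it to $F$. Then remove the sample $\tilde e$ that leaves the successor state of $e$. The result is a tree $F'$ rooted at that successor.

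The graph $F\cup\{e\}$ has exactly one cycle, which contains the root. Pairs $(F,e)$ therefore correspond one-to-one to graphs with one sample per state, one cycle, and a marked state on the cycle. The map $(F,e)\mapsto(F',\tilde e)$ moves the mark one step along the cycle, so it is a bijection that preserves $p(F)p(e)$. Hence, if $F$ has probability proportional to $p(F)$, then $(F',\tilde e)$ has the same law as $(F,e)$. In particular, this law on trees is stationary, and $\tilde e$ has law $p$ given $F'$.

In the two-sided stationary version of this chain, the added samples form a stationary behavior trajectory. Every state has been visited in the past, so the tree at time $t$ is $F_t$ and the sample just removed is $\tilde e_t$. Finally, $e_t,e_{t+1},\dots$ depend on the past only through $s_t$. ∎

### 3.2 The Replay Walk

We use the action-replay process of Watkins and Dayan (1992) in the following form. Fix the data. The *replay walk* starts at a pair $X_0=x$ and scans the timesteps $T-1,T-2,\dots,0$. When the sample applied at the scanned timestep belongs to its current pair, the walk *jumps* with probability equal to the learning rate. It then moves to $(s',a')$, where $s'$ is the successor in that sample and $a'\sim\pi(\cdot|s')$. If it makes $J$ jumps, through the pairs $X_0,\dots,X_J$, then induction on $T$ using (1) gives

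$$Q_T(x)=E_{\rm walk}\Big[\sum_{j<J}\gamma^jr(X_j)+\gamma^JQ_0(X_J)\Big].\tag{2}$$

For JIT updates with constant $\alpha$, we can let the walk scan the released samples $\tilde e_t$ for all $t<T$, including negative $t$. Call a scanned timestep an *encounter* if $s_t$ is the state of the walk's current pair.

**Lemma 3** *Averaged over the data, this walk is a Markov chain with transition probabilities $P(s'|x)\pi(a'|s')$. Given its history on arriving at $(s,a)$, the number of encounters up to and including its next jump is geometric with parameter $\alpha b(a|s)$.*

**Proof** The history of the walk before it scans $t$ is determined by $\mathcal G_t$ and its own independent coins. Apply Lemma 2 at each encounter. ∎

## 4. Just-In-Time Learning

### 4.1 Evaluation

The following theorem is our main upper bound. For a failure probability $\delta\in(0,1)$, write $\Lambda=\log(2T/\delta)$.

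**Theorem 4** *Run JIT evaluation with constant $\alpha\in(0,1]$ from any initial state. If*

$$T\ge C\Lambda\Big(\frac{H}{\alpha\mu_{\min}}+\tau\Big),$$

*then $\|Q_T-Q^\pi\|_\infty\le CH\sqrt{\alpha\Lambda}$ with probability at least $1-\delta$. Consequently, for every $\varepsilon\in(0,H]$, with $\delta=\varepsilon/(2H)$ and $\alpha=c\varepsilon^2/(H^2\Lambda)$, the method is $\varepsilon$-accurate once*

$$T\ge C\Big(\frac{\Lambda^2H^3}{\mu_{\min}\varepsilon^2}+\Lambda\tau\Big).$$

We prove this theorem in Appendix A. The learning rate requires no knowledge of $\mu_{\min}$ or $\tau$, and the chain may be periodic.

The hitting time is not multiplied by $H$, although values must propagate through about $H$ successive backups and any one backup may wait about $\tau$ steps. The reason is that the waiting times along the replay walk telescope. By Lemma 3, what remains averages to $O(1/(\alpha\mu_{\min}))$ per jump.

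Both terms are necessary. The next proposition adapts the standard two-point argument (Azar et al., 2013) and is proven in Appendix B.

**Proposition 5** *Let $H\ge4$, $\varepsilon\le H/24$, $\mu_0\le1/8$ and $\tau_0\ge4$. Any estimator that is $\varepsilon$-accurate at time $T$ on all tasks with $\mu_{\min}\ge\mu_0$ and $\tau\le\tau_0$ has $T\ge c\,(H^3/(\mu_0\varepsilon^2)+\tau_0)$.*

### 4.2 Control

Suppose that each state has a unique optimal action. Let $\Delta$ be the smallest value of $V^*(s)-Q^*(s,a)$ over suboptimal pairs.

**Theorem 6** *Run JIT Q-learning with constant $\alpha\le c\Delta^2/(H^2\Lambda)$. If $T\ge C\Lambda^2H(1/(\alpha\mu_{\min})+\tau)$, then $\|Q_T-Q^*\|_\infty\le CH\sqrt{\alpha\Lambda}$ with probability at least $1-\delta$. Hence $\varepsilon$-accuracy takes*

$$\tilde O\Big(\frac{H^3}{\mu_{\min}\min(\varepsilon,\Delta)^2}+H\tau\Big)$$

*steps.*

The proof is also in Appendix A.

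## 5. Regular Updates

With regular updates, the first sample that the replay walk meets at a state is the one in the last-visit model. That sample is correlated with the route by which the agent came back. The walk uses it with probability up to $\alpha$ at each of about $H$ jumps, and each use can change the payoff by $H$. Appendix A turns this into the following bound.

**Theorem 7** *Run regular evaluation with constant $\alpha\in(0,1]$. If $T\ge C\Lambda^2H(1/(\alpha\mu_{\min})+\tau)$, then with probability at least $1-\delta$,*

$$\|Q_T-Q^\pi\|_\infty\le CH\sqrt{\alpha\Lambda}+5\alpha H^2.$$

*Hence $\varepsilon$-accuracy takes $\tilde O\big(H^3/(\mu_{\min}\varepsilon^2)+H^3/(\mu_{\min}\varepsilon)+H\tau\big)$ steps.*

We now show with two tasks that the extra cost is real. Both use *pits*. A pit is a state with one action and reward 0, which is left with probability $\rho\in[1/(4H),1/2]$ per step. Every other state has a *target action*, chosen by $\pi$, and possibly a second action, which has reward 0 and enters a pit. In a goal state $d$, the target action stays in $d$ with reward 1 and has behavior probability $1/2$. All other target actions have reward $1/2$. We identify single-action states with their pairs.

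Two values of $\rho$ are of interest.

- For $\rho=1/2$, the tasks mix in constant time. Each has a pit that is occupied after five steps with probability at least $c$, from any start.
- For $\rho=1/(4H)$, pits have optimal value at most $\rho H^2=H/4$, while target actions have value at least $H/2$. Thus $\pi$ is optimal and $\Delta\ge H/4$.

We use the optimistic initialization $Q_0\equiv H$. For evaluation, this choice is inessential. By linearity, if some other initialization is $\varepsilon/2$-accurate both for the given rewards and for $r\equiv1$, then the optimistic one is $\varepsilon$-accurate for the given rewards.

### 5.1 Shared Learning Rates

*Task A* has states $w,z,u,d$, two pits, and a small parameter $q$.

- State $w$ leads to $z$.
- State $z$ leads to $d$ with probability $q$, and otherwise to $u$.
- In $u$, the target action leads to $w$ and has behavior probability $q$. The other action enters a pit that exits to $z$.
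- The second action of $d$ enters a pit that exits to $w$.

Between visits to $z$, the agent spends $\Theta(1/\rho)$ steps on average, and it takes each pair with probability at least $cq$. It reaches $w$ through $d$ with probability $q$, and through $u$ with probability $q(1-q)$. Thus $\mu_{\min}\asymp\mu(w)\asymp q\rho$ and $\tau\asymp1/\mu_{\min}$.

The transition to $d$ is rare. Yet at least half of the regular updates of $w$ occur just after that transition has raised the value of $z$. Under JIT updates, the rare sample is still in storage at those moments.

**Theorem 8** *Let $H\ge6$, $\varepsilon\le H/24$ and $q\le\varepsilon/H^2$. Suppose that regular evaluation, with $Q_0\equiv H$ and any deterministic learning rates $1\ge\alpha_0\ge\alpha_1\ge\dots\ge0$, is $\varepsilon$-accurate at time $T$ on Task A. Then*

$$T\ge\frac{cH^3}{\mu_{\min}\varepsilon}.$$

*For $\rho=1/(4H)$, the same holds for regular Q-learning.*

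We prove this theorem in Appendix C. With Proposition 5 and Theorem 7, it determines the worst-case sample complexity of regular evaluation with shared rates. On tasks with $\tau=O(1/\mu_{\min})$ and $\mu_{\min}\le c\varepsilon/H^2$, that complexity is $\tilde\Theta\big(H^3/(\mu_{\min}\min(\varepsilon,\varepsilon^2))\big)$.

### 5.2 Per-Pair Learning Rates

Task A exploits the fact that $z$ is visited far more often than $w$. One might therefore expect rates that decay with the visit count to solve the problem. They do not.

*Task B* has a *site* for each integer $k$ with $|k|<L=\lceil\sqrt H\rceil$. A site consists of states $w_k,z_k,y_k^+,y_k^-$ and a pit that exits to $w_k$. There is also a common pit, which exits to $z_k$ for a uniformly random $k$. We set $w_{\pm L}=d$.

- State $w_k$ leads to $z_k$, which leads to $y_k^+$ or $y_k^-$ with equal probability.
- In $y_k^\pm$, the target action leads to $w_{k\pm1}$ and has behavior probability $1/10$.
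- The second action of $y_k^+$ enters the pit of site $k$. Those of $y_k^-$ and $d$ enter the common pit.

A cycle through the common pit lasts $\Theta(1/\rho)$ steps on average, and it contains any given pair with probability at least $c/L$. There are $\Theta(L)$ pairs outside the pits, so $\mu_{\min}\asymp\rho/L$ and $\tau\asymp1/\mu_{\min}$. The target policy performs a symmetric random walk on the sites, but regular updates give the replay walk an upward drift.

**Theorem 9** *Let the learning rate at time $t$ be $A(x_t,t,N_t(x_t))\in[0,1]$, where $N_t(x)$ counts the earlier visits to $x$ and $A$ is any function that is non-increasing in its last two arguments. For sufficiently large $H$, if regular evaluation with $Q_0\equiv H$ is $(H/24)$-accurate at time $T$ on Task B, then*

$$T\ge\frac{cH^{3/2}}{\mu_{\min}\log^2H}.$$

*For $\rho=1/(4H)$, the same holds for regular Q-learning.*

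We prove this theorem in Appendix D. The function $A$ may be tuned with full knowledge of the task. The theorem covers constant, polynomial and rescaled linear rates, including the schedule in Equation 4 of van Seijen et al. (2011).

Combining Theorems 6, 8 and 9 gives the separation for control.

**Corollary 10** *Let $\rho=1/(4H)$, $q=H^{-2}$, $\varepsilon=H/24$ and $Q_0\equiv H$, with $H$ large. JIT Q-learning is $\varepsilon$-accurate on both tasks after $\tilde O(H/\mu_{\min})$ steps. Regular Q-learning needs $\tilde\Omega(H)$ times as many steps on Task A with the rates of Theorem 8, and $\tilde\Omega(\sqrt H)$ times as many on Task B with the rates of Theorem 9.*

## 6. Discussion

For off-policy evaluation in the worst case, the trade-off studied by van Seijen et al. (2011) disappears up to logarithms. One stored sample per state and one update per timestep match a full model with unlimited planning. The stored samples help partly by being withheld: the last-visit model holds the samples that are correlated with the agent's position, and JIT updates keep them out of every target.

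There are other ways to weaken this correlation. One can discard all but one sample per mixing time (Nagaraj et al., 2020), update in phases that cover all pairs (Kearns and Singh, 1999), or replay separated buffers in reverse order (Agarwal et al., 2022). The last method is the closest in spirit, because it also reorders updates to obtain a martingale. These methods wait for mixing or coverage repeatedly, whereas Theorem 4 pays the hitting time only a logarithmic number of times.

The results have three limitations. The behavior policy must be stationary. The control bound depends on the action gap, since postponement does not address maximization bias. Finally, the lower bounds for regular updates concern value error and non-increasing learning rates.

## 7. Future Work

Lemma 2 relies on a fixed behavior policy, and an approximate version for slowly changing policies would cover on-line exploration. It is also open whether the term $H\tau$ in Theorem 6 can be reduced to $\tau$, and whether the exponent $3/2$ in Theorem 9 is tight. Finally, full best-match learning deliberately uses the stored samples in its targets. It would be useful to know when the faster propagation outweighs the correlation that this reintroduces.

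## 8. Conclusion

Postponing each update until its state is revisited makes tabular off-policy TD learning minimax optimal, up to logarithms, in the horizon, accuracy, coverage and hitting time. Applying the same samples immediately can cost a polynomial factor in the horizon, in both evaluation and control.

## Appendix A. Proofs of Theorems 4, 6 and 7

### A.1 Preliminaries

We use two standard inequalities. Each holds with probability at least $1-e^{-\ell}$, and $E_i$ denotes expectation given the history before term $i$.

If $Y_i$ are martingale differences with $|Y_i|\le B$, and $0<\lambda\le1/B$, then

$$\sum_iY_i\le\lambda\sum_iE_iY_i^2+\ell/\lambda.\tag{3}$$

If $Y_i\ge0$ and $E_iY_i^k\le k!\,B^{k-1}E_iY_i$ for all $k\ge1$, then

$$\sum_iY_i\le2\sum_iE_iY_i+2B\ell.\tag{4}$$

Both follow by applying Markov's inequality to an exponential supermartingale. For (3), use $e^y\le1+y+y^2$ for $y\le1$. For (4), use $E_ie^{Y_i/(2B)}\le1+E_iY_i/B$.

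The condition of (4) holds for variables in $[0,B]$. It also holds for a hitting time $Y$ whose mean from every starting state is at most $B$. To see this, bound $Y^k$ by $k!$ times the number of tuples $0\le t_1\le\dots\le t_k<Y$, and apply the Markov property.

Until Section A.4 the trajectory is stationary and $\ell\ge1$. The *ideal run* $Q^\circ$ starts from $Q^\circ_0=Q^\pi$ and uses update (1). At each $t\ge0$ it applies the sample $d_t$, where $d_t=e_t$ in the regular case and $d_t=\tilde e_t$ in the JIT case, even if $t^-<0$.

### A.2 The Error of the Ideal Run

**Lemma 11** *For each time $T$ and pair $x^*$, with probability at least $1-3e^{-\ell}$, the error $|Q^\circ_T(x^*)-Q^\pi(x^*)|$ is at most $10H\sqrt{\alpha\ell}$ in the JIT case, and at most $10H\sqrt{\alpha\ell}+5\alpha H^2$ in the regular case.*

**Proof** Assume $\alpha\ell\le1$, since otherwise the claim is trivial. Define vectors $m_t$ on pairs backwards from $m_T=\mathbf 1_{x^*}$. If $d_t=(x,s')$, put

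$$W_t=\alpha m_{t+1}(x),\qquad m_t=m_{t+1}-W_t\mathbf 1_x+\gamma W_t\sum_{a'}\pi(a'|s')\mathbf 1_{(s',a')}.\tag{5}$$

These vectors are nonnegative, and step $t$ reduces their total mass by $W_t/H$. Hence $W_t\le\alpha$ and $\sum_tW_t\le H$.

Let $\eta(x,s')=r(x)+\gamma V^\pi(s')-Q^\pi(x)$. Under $P(\cdot|x)$ it has mean zero and some variance $\sigma^2(x)$, and $|\eta|\le H$. Telescoping $\langle m_t,Q^\circ_t-Q^\pi\rangle$ gives

$$Q^\circ_T(x^*)-Q^\pi(x^*)=\sum_tW_t\,\eta(d_t).\tag{6}$$

To bound the total variance, in the spirit of Azar et al. (2013), let

$$g(x,s')=\gamma V^\pi(s')^2-Q^\pi(x)^2+2H.$$

Then $|g|\le3H^2$. Telescoping $\langle m_t,(Q^\pi)^2\rangle$ and using $V^\pi(s')^2\le\sum_{a'}\pi(a'|s')Q^\pi(s',a')^2$ gives

$$\sum_tW_t\,g(d_t)\le H^2+2H\sum_tW_t\le3H^2.\tag{7}$$

Let $\bar g(x)$ be the mean of $g(x,\cdot)$ under $P(\cdot|x)$. Since $\sigma^2(x)=\gamma^2E[V^\pi(s')^2]-(Q^\pi(x)-r(x))^2$, we have $\sigma^2\le\bar g$. The difference $\zeta=\bar g-g$ has mean zero, absolute value at most $H^2$, and variance at most $4H^2\sigma^2(x)$.

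*Weights on released samples.* In the JIT case, let $\bar W_t=W_t$ and $\kappa=0$. In the regular case, let $\bar W_t=\alpha m_t(\tilde x_t)$ and $\kappa=2\alpha H$. In both cases $\bar W_t\le\alpha$, and $\bar W_t$ is determined by $\mathcal G_t$ and $\tilde x_t$. We claim that, for every function $\phi$ of a sample,

$$\Big|\sum_tW_t\phi(d_t)-\sum_t\bar W_t\phi(\tilde e_t)\Big|\le\kappa\|\phi\|_\infty.\tag{8}$$

Only the regular case needs proof. The pair $x_t$ is not updated strictly between $t$ and $u=\min(t^+,T)$. Thus $m_{t+1}(x_t)-m_u(x_t)$ is the mass added to $x_t$ in that interval. These amounts sum to at most $\gamma H=H-1$, so replacing each $W_t$ by $\alpha m_u(x_t)$ changes the weights by at most $\alpha(H-1)$ in total.

The new weights with $t^+<T$ equal $\bar W_{t^+}$. Those with $t^+\ge T$ belong to distinct states and sum to at most $\alpha$. The unmatched weights $\bar W_t$ belong to first visits, where $m_t(\tilde x_t)\le m_0(\tilde x_t)$, so they also sum to at most $\alpha$. Since $\alpha(H+1)\le\kappa$, this proves (8).

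*Concentration.* By Lemma 2, both $\bar W_t\zeta(\tilde e_t)$ and $\bar W_t\eta(\tilde e_t)$ are martingale differences in decreasing order of $t$, where the history before term $t$ consists of $\mathcal G_t$ and $\tilde x_t$. Let $U=\sum_t\bar W_t\sigma^2(\tilde x_t)$. Apply (3) to the first sequence with $\lambda=1/(8\alpha H^2)$. With (7) and (8), this gives

$$U\le\sum_t\bar W_t\big(g(\tilde e_t)+\zeta(\tilde e_t)\big)\le3(1+\kappa)H^2+U/2+8\alpha H^2\ell.$$

Thus $U\le(22+6\kappa)H^2$. Now apply (3) to both signs of the second sequence, with $\lambda=\sqrt{\ell/\alpha}/(5H)$:

$$\Big|\sum_t\bar W_t\eta(\tilde e_t)\Big|\le\lambda\alpha U+\ell/\lambda\le10H\sqrt{\alpha\ell}+\tfrac65\kappa H.$$

By (6) and (8), the error exceeds this by at most $\kappa H$. ∎

In the JIT case, (6) also shows that the ideal run is exactly unbiased for every $\alpha$.

### A.3 Forgetting the Initial Values

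**Lemma 12** *For JIT evaluation, if $T\ge C\ell(H/(\alpha\mu_{\min})+\tau)$, then $E|Q_T(x)-Q^\circ_T(x)|\le4He^{-\ell}$ for every pair $x$.*

**Proof** Follow the walk of Lemma 3 from $x$ up to its $n$th jump, where $n=\lceil H\ell\rceil$. Let $S_j$ be the state of $X_j$, and $G_j$ the number of encounters at $X_j$. Let $u_1>u_2>\dots$ be the encounter times, $v_i=s_{u_i}$, and $R=\min_iu_i^-$.

If $R\ge0$, every sample that the walk inspects was actually observed. The replay walks of the actual and ideal runs, driven by the same coins, then agree through $n$ jumps. Their payoffs in (2) differ by at most $H\gamma^n\le He^{-\ell}$. It therefore suffices to show that $\Pr(R<0)\le3e^{-\ell}$.

*Reversed hitting times.* Let $h^*$ denote hitting times of the time-reversed state chain, and let $\psi(s)=\sum_v\mu(v)h(v,s)\in[0,\tau]$. The fundamental matrix $Z$ of an irreducible chain satisfies $\mu(s')h(s,s')=Z_{s's'}-Z_{ss'}$ and $\mu(s)\psi(s)=Z_{ss}$ (Aldous and Fill, 2002, Section 2.2). The reversed chain has $Z^*_{ss'}=\mu(s')Z_{s's}/\mu(s)$. Therefore

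$$h^*(s,s')=h(s',s)+\psi(s')-\psi(s)\le2\tau.\tag{9}$$

Also, the mean return time to $s$ is $1/\mu(s)=1+\sum_{a,s'}b(a|s)P(s'|s,a)h(s',s)$. Hence

$$\sum_{s'}P(s'|s,a)\,h(s',s)\le1/\mu(s,a).\tag{10}$$

*Revealing the trajectory.* Reveal the trajectory backwards, only as far as the walk needs it. First reveal it down to $R_0=u_1$. At encounter $i$, reveal it down to $R_i=\min(R_{i-1},u_i^-)$.

The next encounter always lies in the part already revealed. If the walk's state is unchanged, then $u_{i+1}=u_i^-$. Otherwise its new state was visited at time $u_i^-+1<u_i$, so $u_{i+1}>u_i^-$. Thus the $R_i$ are stopping times for the reversed trajectory together with the walk's coins.

Before encounter $i$ is processed, the revealed information determines whether $R_i<R_{i-1}$. If so, $R_{i-1}-R_i$ is the first positive time at which the reversed chain, started from $s_{R_{i-1}}$, visits $v_i$. Its conditional mean $c_i$ satisfies

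$$c_i\le h^*(s_{R_{i-1}},v_i)+1/\mu(v_i).$$

Otherwise put $c_i=0$. The state $s_{R_{i-1}}$ is the state of the walk when the revealed part was last extended. The triangle inequality for $h^*$, followed by (9), therefore gives on every sample path

$$\sum_ic_i\le\sum_{j<n}h^*(S_j,S_{j+1})+\sum_{j<n}\frac{G_j}{\mu(S_j)}\le\tau+\sum_{j<n}h(S_{j+1},S_j)+\sum_{j<n}\frac{G_j}{\mu(S_j)}.$$

*Concentration.* Apply (4), in the filtration of revealed information, to $T-R_0$ and the increments $R_{i-1}-R_i$, with $B=2\tau$. This gives

$$T-R\le4\tau+2\sum_ic_i+4\tau\ell.$$

Next apply (4) twice in the filtration of the walk alone. Lemma 3 and (10) give

$$\sum_{j<n}h(S_{j+1},S_j)\le\frac{2n}{\mu_{\min}}+2\tau\ell,\qquad\sum_{j<n}\frac{G_j}{\mu(S_j)}\le\frac{2n+2\ell}{\alpha\mu_{\min}}.$$

With probability at least $1-3e^{-\ell}$, all three bounds hold. In that case $T-R\le C\ell(H/(\alpha\mu_{\min})+\tau)\le T$. ∎

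For regular updates and for Q-learning we use a cruder, standard argument.

**Lemma 13** *Consider two runs of the same method, evaluation or Q-learning, with tables in $[0,H]$. Suppose they apply the same samples, with regular or JIT timing, except possibly at first visits. If $\ell\ge\log T$ and $T\ge C\ell^2H(1/(\alpha\mu_{\min})+\tau)$, then with probability at least $1-e^{-\ell}$ their tables at time $T$ differ by at most $He^{-\ell}$.*

**Proof** Let $k=\lceil1/\alpha\rceil$. From any state, Wald's identity bounds the expected time to take a given pair $k+1$ times by $D=\tau+(k+1)/\mu_{\min}$. By repeated use of Markov's inequality, a block of $\lceil3\ell\rceil\lceil eD\rceil$ steps fails to do so with probability at most $e^{-3\ell}$. There are at most $1/\mu_{\min}\le T$ pairs and at most $T$ blocks. So, with probability at least $1-e^{-\ell}$, every complete block updates every pair at least $k$ times.

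After the first block, the runs apply identical samples and their maximum-norm distance cannot increase. Each further block multiplies it by at most $\gamma+(1-\gamma)(1-\alpha)^k\le1-1/(2H)$. There are at least $2H\ell$ such blocks. ∎

### A.4 Proofs of the Theorems

Take $\ell=3\Lambda$. Under the hypotheses of each theorem, there are at most $T$ pairs and $H/T\le CH\sqrt{\alpha\Lambda}$. Conditioning a stationary trajectory on its initial state multiplies probabilities by at most $1/\mu_{\min}\le T$.

For Theorem 4, Lemma 12 and Markov's inequality give $|Q_T(x)-Q_T^\circ(x)|\le H/T$, except with probability $4Te^{-\ell}$. Add Lemma 11, take a union bound over pairs, and condition on the initial state. The total failure probability is at most $7T^3e^{-\ell}\le\delta$. Theorem 7 follows in the same way from Lemmas 11 and 13.

For Theorem 6, let $\pi$ be the optimal policy and apply Lemma 11 to all pairs and all times up to $T$. By the choice of $\alpha$, the ideal run stays within $\Delta/2$ of $Q^*$. The optimal action then always maximizes $Q_t^\circ(s,\cdot)$, so the ideal run is also a run of Q-learning. Lemma 13 compares it with the actual run. The failure probability is at most $4T^3e^{-\ell}\le\delta$.

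The statements about $\varepsilon$-accuracy follow because the error never exceeds $H$. ∎

## Appendix B. Proof of Proposition 5

Take two states and start in state 1. The target action in state 1 has reward 1 and moves to state 2 with probability $\theta$, staying otherwise. The target action in state 2 stays there with reward 0. In both states, a second action moves to a uniformly random state with reward 0. The behavior policy takes the target action with probability $4\mu_0$. Then $\mu_{\min}\ge\mu_0$ and $\tau\le4$.

The target value of state 1 is $H/(1+\gamma H\theta)$. With $\beta=24\varepsilon/H$, the values for $\theta=1/H$ and $\theta=(1+\beta)/H$ differ by at least $3\varepsilon$. Accuracy on both tasks forces the total variation distance between their trajectory laws to be at least $1/3$. The Kullback-Leibler divergence of the second law from the first is at most $4\mu_0T\cdot2\beta^2/H$. Pinsker's inequality gives $T\ge cH^3/(\mu_0\varepsilon^2)$.

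Next take two single-action states that switch with probability $1/\tau_0$. State 1 has reward 0, and state 2 has reward either 0 or 1. The two possible values of state 2 differ by at least $H/2$. If $T\le\tau_0/2$, a trajectory from state 1 misses state 2 with probability at least $1/2$. The expected error is then at least $H/8$ on one of the two tasks. ∎

## Appendix C. Proof of Theorem 8

We begin with three observations that also apply to Task B. First, accuracy from every initial state implies accuracy for a stationary trajectory, which we use from here on. Second, on the same data the Q-learning table is at least as large as the evaluation table, by induction. Since $Q^*=Q^\pi$ when $\rho=1/(4H)$, it suffices to show that evaluation overestimates. Third, let $K$ be the number of jumps that the replay walk makes from states other than $d$. For $Q_0\equiv H$ and a target pair $x$, Equation (2) becomes

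$$Q_T(x)=\tfrac H2+\tfrac H2E_{\rm walk}\gamma^K.\tag{11}$$

The same formula gives $Q^\pi(x)$ when $K$ is replaced by the time that $\pi$ takes to reach $d$.

In Task A, that time takes each value with probability at most $q$. Hence $Q^\pi(w)\le H/2+qH^2/2\le H/2+\varepsilon/2$. Start the walk at $w$, and take probabilities over both the data and the walk. Accuracy and (11) give $E\gamma^K\le3\varepsilon/H$. Since $\gamma^H\ge1/4$, it follows that $\Pr(K\le H)\le12\varepsilon/H$.

Let $t_1>\dots>t_I$ be the times of the jumps from $w$, and let $n=\lfloor H/3\rfloor$. Because $K\le3I$,

$$\Pr(I\le n)\le12\varepsilon/H\le1/2.\tag{12}$$

Condition on $I\ge i$ and $t_i=t$. This event depends only on samples and coins at times $t$ and later. By the Markov property, with probability $q/(q+q(1-q))\ge1/2$ the agent entered $w$ from the pit behind $d$. In that case the most recent sample from $z$, at some time $k<t$, led to $d$. If $k<0$, the walk makes no further jump. Otherwise it jumps to $d$ with probability $\alpha_k\ge\alpha_t$. Therefore

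$$\Pr(I=i)\ge\tfrac12E[\alpha_{t_i};\,I\ge i].$$

Summing over $i\le n$ and using (12) gives $E\sum_{i\le\min(I,n)}\alpha_{t_i}\le24\varepsilon/H$.

On the other hand, the walk jumps from $w$ at time $t$ with probability at most $\alpha_t\mu(w)$. Hence $E\sum_{i\le I}1/\alpha_{t_i}\le\mu(w)T$. By (12) and the Cauchy-Schwarz inequality,

$$\frac{n^2}{4}\le\big(E\min(I,n)\big)^2\le\frac{24\varepsilon}{H}\,\mu(w)T.$$

The theorem follows because $n\ge H/6$ and $\mu(w)\asymp\mu_{\min}$. ∎

## Appendix D. Proof of Theorem 9

Since $\mu_{\min}\asymp\rho/\sqrt H$, it suffices to rule out $T\le c_0H^2/(\rho\log^2H)$ for a small constant $c_0$. Assume this bound, so that $\log(T+1)\le C\log H$.

The proof bounds the number of jumps of the replay walk. Large learning rates make it drift to the boundary early, and small ones make it run out of data.

### D.1 Properties of the Task

By Kolmogorov's inequality, a symmetric walk from 0 reaches $\pm L$ within $H/2$ steps with probability at most $1/2$. The formula for $Q^\pi$ following (11) gives

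$$H-Q^\pi(z_0)\ge\tfrac H4(1-e^{-1/2})>H/11.\tag{13}$$

Let $\nu_k=\mu(z_k)$, with $\nu_{\pm L}=0$, and let $f$ be the stationary flow from the common pit to each site. Flow balance reads

$$\nu_k=f+0.45\,\nu_k+0.05\,(\nu_{k-1}+\nu_{k+1}).$$

Thus $f/0.55\le\nu_k\le f/0.45$. The last two terms are the flows into $w_k$ from its pit and from the neighboring sites. Consequently,

$$\Pr(s_{t-1}\text{ is the pit of site }k\mid s_t=w_k)\ge3/4.\tag{14}$$

An excursion from the common pit visits $z_k$ on average $\nu_k/((2L-1)f)\le2/L$ times. In $n=\lfloor L/(4\rho)\rfloor$ steps, on average at most $\rho n$ excursions begin. From $z_k$, the agent enters the common pit in two steps with probability $0.45$. So each visit to $z_k$ is followed, with probability at least $1/5$, by $n$ steps without another.

Divide time into windows of length $n$. By a union bound, with probability at least $1-1/H$, no $z_k$ is visited more than $C\log H$ times in any window.

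### D.2 Counting Jumps

Start the replay walk at $z_0$. Let $\alpha_t$ be the learning rate used at time $t$. Define $m_t$ and $W_t$ by (5), with $\alpha_t$ in place of $\alpha$ and 1 in place of $\gamma$. Given the data, $m_t$ is the law of the walk after scanning time $t$, and $W_t$ is its probability of jumping at $t$. Put $W_{-1}=0$.

Let $\mathcal Z$ be the set of times in $[0,T)$ at which the agent is in some $z_k$. Define

$$\bar J=\sum_{t\in\mathcal Z}W_t,\qquad D=\sum_{t\in\mathcal Z}\alpha_tW_t,\qquad M=\sum_{t\in\mathcal Z}m_{t+1}(x_t).$$

The Cauchy-Schwarz inequality gives $\bar J^2\le DM$.

The quantity $M$ is the expected number of encounters at the states $z_k$. A stay of the walk at one such state contains at most $C\log H$ encounters for each window that it overlaps. The stays are disjoint in time, and their expected number is at most $\bar J+1$. On the event of Section D.1, therefore,

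$$M\le C\log H\,(\bar J+1+\rho T/L).\tag{15}$$

### D.3 Bounding the Drift

We show that $D\le CL\log H$ with probability at least $1-1/H$.

For $t\in\mathcal Z$, let $\xi_t=\pm1$ according to whether $e_t$ leads to $y_k^\pm$. Define $\tilde\xi_t$ in the same way from $\tilde e_t$. The sum $\sum_{t\in\mathcal Z}W_t\xi_t$ is the expected displacement of the walk, so it is at most $L$.

If $t\in\mathcal Z$ and $u=t^+<T$, then $m_{t+1}(x_t)=m_u(x_u)+W_{u-1}$ and $\xi_t=\tilde\xi_u$. We re-index the displacement by $u$. At each site, dropping the last visit costs at most 1, and adding the first visit costs at most 1. Replacing $\alpha_t$ by $\alpha_{t^+}$ also costs at most 1 per site, because the rates there are non-increasing. Hence

$$\Sigma_1+\Sigma_2\le7L,\qquad\Sigma_1=\sum_{u\in\mathcal Z}\alpha_um_u(x_u)\tilde\xi_u,\quad\Sigma_2=\sum_{u\in\mathcal Z}\alpha_uW_{u-1}\tilde\xi_u.\tag{16}$$

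Let $D'=\sum_{u\in\mathcal Z}\alpha_uW_{u-1}$. Suppose that the walk jumps from $z_k$ at time $t$, and next returns to $z_k$ by a jump at time $u-1$. Then $u\le t$ and $s_u=z_k$, so $\alpha_u\ge\alpha_t$. At most one jump per site has no such return. Averaging over the walk gives

$$D\le D'+2L.\tag{17}$$

The learning rates depend on past counts, so Lemma 2 does not apply to them directly. To deal with this, fix a candidate vector $\hat N$ of final counts, with entries in $\{0,\dots,T\}$. Compute all rates with $N_t(x)$ replaced by

$$\max\big(0,\ \hat N(x)-|\{v:t\le v<T,\ x_v=x\}|\big).$$

For a fixed candidate, $\alpha_t$, $W_t$ and $m_t$ depend only on $e_t,e_{t+1},\dots$.

By Lemma 2, $\Sigma_1$ is then a sum of martingale differences in reverse time. Since $\alpha_um_u(x_u)\le W_u\le\alpha_u$, their conditional variances sum to at most $D$. Inequality (3) with $\lambda=1/8$ gives

$$\Sigma_1\ge-D/8-8\ell.\tag{18}$$

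A term of $\Sigma_2$ vanishes unless $s_{u-1}=w_k$ for some $k$, because the walk never enters a pit. For such a term, let $\chi_u=1$ if $s_{u-2}$ is the pit of site $k$, and $\chi_u=-1$ otherwise. That pit is entered only from $y_k^+$, so $\tilde\xi_u\ge\chi_u$. Given the samples from time $u-1$ onward, the weight $\alpha_uW_{u-1}\in[0,1]$ is fixed, and $\chi_u$ has mean at least $1/2$ by (14). Inequality (3) with $\lambda=1/4$ gives

$$\Sigma_2\ge D'/2-D'/4-4\ell.\tag{19}$$

There are at most $(T+1)^{CL}$ candidates. With $\ell=CL\log H$, both (18) and (19) hold for all of them, and hence for the true counts, with probability at least $1-1/H$. Combining (16) to (19) yields

$$D\le60L+96\ell\le CL\log H.$$

### D.4 Completing the Proof

With probability at least $1-2/H$, this bound and (15) both hold. Then $\bar J^2\le CL\log^2H\,(\bar J+1+\rho T/L)$, and so

$$\bar J\le C\big(L\log^2H+\sqrt{\rho T}\log H\big)\le C\big(\sqrt H\log^2H+\sqrt{c_0}\,H\big).$$

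Each jump from some $z_k$ accounts for at most three of the $K$ jumps in (11). Hence $H-Q_T(z_0)\le\frac12E_{\rm walk}K\le\frac32\bar J$. For small $c_0$ and large $H$, it follows that $H-EQ_T(z_0)\le H/24$. By (13),

$$EQ_T(z_0)-Q^\pi(z_0)>H/11-H/24>H/24,$$

which contradicts accuracy. ∎

## References

N. Agarwal, S. Chaudhuri, P. Jain, D. Nagaraj, and P. Netrapalli. Online target Q-learning with reverse experience replay: Efficiently finding the optimal policy for linear MDPs. In *ICLR*, 2022.

D. Aldous and J. A. Fill. *Reversible Markov Chains and Random Walks on Graphs*. Unfinished monograph, 2002.

V. Anantharam and P. Tsoucas. A proof of the Markov chain tree theorem. *Statistics & Probability Letters*, 8(2):189–192, 1989.

arXiv:2612.20059. Optimal model-free sample complexity for time-homogeneous MDPs. Preprint, 2026.

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91:325–349, 2013.

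P. J. Burke. The output of a queuing system. *Operations Research*, 4(6):699–704, 1956.

D. Huo, Y. Chen, and Q. Xie. Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. In *ACM SIGMETRICS*, 2023.

R. Kaiser, L. Levine, and E. Sava-Huss. Locally Markov walks on finite graphs. arXiv:2412.13766, 2024.

M. Kearns and S. Singh. Finite-sample convergence rates for Q-learning and indirect algorithms. In *NIPS 11*, 1999.

G. Li, Y. Wei, Y. Chi, Y. Gu, and Y. Chen. Sample complexity of asynchronous Q-learning: Sharper analysis and variance reduction. *IEEE Transactions on Information Theory*, 68(1):448–473, 2022.

G. Li, C. Cai, Y. Chen, Y. Wei, and Y. Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research*, 72(1):222–236, 2024.

D. Nagaraj, X. Wu, G. Bresler, P. Jain, and P. Netrapalli. Least squares regression with Markovian data: Fundamental limits and algorithms. In *NeurIPS*, 2020.

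R. S. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning*, 3(1):9–44, 1988.

H. van Seijen, S. Whiteson, H. van Hasselt, and M. Wiering. Exploiting best-match equations for efficient reinforcement learning. *Journal of Machine Learning Research*, 12:2045–2094, 2011.

C. Watkins and P. Dayan. Q-learning. *Machine Learning*, 8:279–292, 1992.

Y. Zhang and Q. Xie. Constant stepsize Q-learning: Distributional convergence, bias and extrapolation. In *Reinforcement Learning Conference*, 2024.
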